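\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Pivotal Voters and the Size of an Epistemic Congress}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\textit{Sixty or seventy men may be more properly trusted with a given degree of
power than six or seven. But it does not follow that six or seven hundred would
be proportionably a better depositary. (Federalist Paper No.~55)}
\hfill -- James Madison
\end{quote}

\begin{abstract}
A society of $n$ independent voters seats its $k$ most competent members and lets
them settle a binary question by majority. Revel, Lin and Halpern proved that the
most accurate choice of $k$ is linear in $n$. We give a simpler proof, based on
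the fact that a member's vote is independent of whether she is pivotal. One
identity, obtained without counting subsets, yields the lower and upper bounds in
both of their settings. It also improves the constants: for evenly spaced
competences, the range $[0.171n,\,0.5n]$ narrows to $[0.177n,\,0.393n]$, up to
additive constants.
\end{abstract}

\section{Introduction}

A congress that recruits the best voters first faces a trade-off. Each new seat
brings another independent opinion, but its holder is less reliable than everyone
already seated. When the best voters are almost never wrong, one might expect a
handful of them to be the best possible congress.

\citet{revel} showed that this expectation is false. Their main theorem concerns
competences equal to the expected order statistics of $\mathcal U(0,1)$, and
places the optimal size $K^\star$ in the range
\begin{equation}\label{eq:original}
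(3-2\sqrt2)\,n-O(1)\;\le\;K^\star\;\le\;n/2+O(1).
\end{equation}
Their second theorem gives linear bounds for competences sampled from a
distribution bounded away from $1$.

\subsection{Our Contribution}

We derive both theorems from one identity. Two new members matter only if they
agree with each other and the existing vote has margin one. In that case their
common vote replaces the vote of a pivotal member as the decision. So the
newcomers help exactly when they are, given that they agree, more reliable than a
typical pivotal member.

The original proof has three stages. It reduces the comparison of sizes $k$ and
$k+2$ to a ratio of two point probabilities. It then relates these probabilities
by double counting weighted subsets of the congress. Finally, it estimates the
resulting sums of odds, separately from above and below. We never form the ratio:
linearity of expectation gives the change in accuracy directly. The answer is
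linear in the pivotal members' error probabilities, so both sides of
\eqref{eq:original} come from averaging a set of distinct integers.

The conclusions are also stronger. Theorem~\ref{thm:uniform} improves both
constants in \eqref{eq:original}. Theorem~\ref{thm:general} drops the Lipschitz
assumption from the second theorem and lowers its upper bound. It uses
Hoeffding's bound for a binomial variable in place of the
Dvoretzky--Kiefer--Wolfowitz inequality.

\subsection{Related Work}

The model goes back to \citet{condorcet}. \citet{magdon} obtained a linear
optimal size when voters are divided into groups that each send one
representative.

The effect of enlarging a jury of unequal voters was studied by \citet{feld}.
\citet{sapir} gave a necessary and sufficient condition for two new jurors to
help, and interpreted it through a mean competence of the jury. Our
Lemma~\ref{lem:pivot} is a criterion of the same kind, in which the mean is taken
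over pivotal members. The independence of a vote from its being pivotal is a
standard tool, familiar from the formula of \citet{margulis} and \citet{russo}.

The closest work is that of \citet{revel}. From it we keep the comparison of $k$
with $k+2$, and the observation that a bare majority has its smallest rank sum
when it consists of the best members. Our lemma does the work of their Lemmas~1
and~2 together, and its proof uses neither.

\section{Model}

Voter $i\in\{1,\dots,n\}$ has competence $p_i\in(0,1)$ and error probability
$q_i=1-p_i$, and voters are numbered so that $p_1\ge\dots\ge p_n$. Given the
competences, the votes $X_i\sim\mathrm{Bern}(p_i)$ are independent, and $X_i=1$
means that voter $i$ is correct. The congress of size $k$ consists of voters
$1,\dots,k$. Its decision and its accuracy are
\[
D_k=\ind\{X_1+\dots+X_k>k/2\},\qquad A_k=\E[D_k].
\]
For even $k$ we have $D_k\le D_{k-1}$, so some odd $k$ maximizes $A_k$. Following
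\citet{revel}, we let $K^\star$ be any odd maximizer.

\section{Optimal Congress Size}

Fix an odd $k\le n-2$. A member $i\le k$ is \emph{pivotal} if the other $k-1$
members split evenly. Let $P$ be the random set of pivotal members. If the vote
has margin one, then $P$ is the winning side and has $(k+1)/2$ members. Otherwise
$P$ is empty.

Call voters $k+1$ and $k+2$ the \emph{newcomers}. Given that they agree, they are
wrong with probability
\[
\tau_k=\frac{q_{k+1}q_{k+2}}{q_{k+1}q_{k+2}+p_{k+1}p_{k+2}}.
\]

\begin{lemma}\label{lem:pivot}
The difference $A_{k+2}-A_k$ has the same sign as
$\E\big[\sum_{i\in P}(q_i-\tau_k)\big]$.
\end{lemma}

The margin is one with positive probability, so the lemma gives the following
test. If every set of $(k+1)/2$ members has average error probability above
$\tau_k$, then $A_{k+2}>A_k$ and $K^\star\ne k$. If every such set has average
error probability below $\tau_k$, then $A_{k+2}<A_k$ and $K^\star\ne k+2$.

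\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
Let $B$ be the event that the newcomers agree. The decision is unchanged if $B$
fails or $P$ is empty. Otherwise the new decision is $X_{k+1}$, and the old
decision equals $X_i$ for each of the $(k+1)/2$ members $i\in P$. So in every
outcome,
\[
\frac{k+1}{2}\,(D_{k+2}-D_k)=\sum_{i=1}^k\ind\{i\in P\}\,\ind_B\,(X_{k+1}-X_i).
\]
The event $i\in P$ depends only on the other $k-1$ members, so it is independent
of $(X_i,X_{k+1},X_{k+2})$. Also,
$\E[X_{k+1}-X_i\mid B]=(1-\tau_k)-(1-q_i)=q_i-\tau_k$. Taking expectations gives
\[
\frac{k+1}{2}\,(A_{k+2}-A_k)=\Pr[B]\sum_{i=1}^k\Pr[i\in P]\,(q_i-\tau_k).
\qedhere
\]
\end{proof}

To apply the test, note that $\tau_k$ increases in both $q_{k+1}$ and $q_{k+2}$.
Hence
\begin{equation}\label{eq:tau}
g(q_{k+1})\le\tau_k\le g(q_{k+2}),\qquad\text{where}\quad
g(x)=\frac{x^2}{x^2+(1-x)^2}.
\end{equation}

\subsection{Standard Uniform Distribution}

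We start with the expected order statistics of $\mathcal U(0,1)$. Since
$\frac{3-\sqrt7}{2}\approx0.1771$ exceeds $3-2\sqrt2\approx0.1716$, and
$\frac{5-\sqrt7}{6}\approx0.3924$ is less than $\frac12$, the next theorem
implies \eqref{eq:original}.

\begin{theorem}\label{thm:uniform}
If $p_i=\frac{n+1-i}{n+1}$ for all $i$, then
\[
\frac{3-\sqrt7}{2}\,(n+1)-2\;<\;K^\star\;<\;\frac{5-\sqrt7}{6}\,(n+1)+1.
\]
\end{theorem}

\begin{proof}
Write $N=n+1$, so that $q_i=i/N$, and let $k$ be odd. Any $(k+1)/2$ members of
the congress have average error probability between $\frac{k+3}{4N}$ (the best
members) and $\frac{3k+1}{4N}$ (the worst members).

Suppose $x=\frac{k+2}{N}\le\frac{3-\sqrt7}{2}$. Then $k\le n-2$ and
$2x^2-6x+1\ge0$, which says that $g(x)\le x/4$. By \eqref{eq:tau},
$\tau_k\le x/4<\frac{k+3}{4N}$, so $K^\star\ne k$. This is the lower bound.

Suppose $k\le n-2$ and $y=\frac{k+1}{N}\ge\frac{5-\sqrt7}{6}$. As $y<1$, we have
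$6y^2-10y+3\le0$, which says that $g(y)\ge3y/4$. By \eqref{eq:tau},
$\tau_k\ge3y/4>\frac{3k+1}{4N}$, so $K^\star\ne k+2$. This is the upper bound,
which is trivial if $K^\star=1$.
\end{proof}

The proof of the main theorem is now complete.

\subsection{Distributions Bounded Away From 1}

Now let the competences be $n$ independent draws from a distribution, sorted in
decreasing order. Here it is enough to apply the test member by member.

\begin{theorem}\label{thm:general}
Let the distribution be supported in $[0,H]$, where $\frac12<H<1$, and have a
continuous distribution function $F$. Put $h=1/\big(1+\sqrt{(1-H)/H}\,\big)$. For
every $n$ and $\eps>0$, with probability at least $1-2e^{-2n\eps^2}$,
\[
\big(1-F(h)-\eps\big)\,n-1\;\le\;K^\star\;\le\;\big(1-F(\tfrac12)+\eps\big)\,n+1.
\]
\end{theorem}

We use the inequality of \citet{hoeffding}: if $Z$ is binomial with $n$ trials,
then each of the events $Z\ge\E Z+\eps n$ and $Z\le\E Z-\eps n$ has probability
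at most $e^{-2n\eps^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Almost surely no competence equals $0$ or $\frac12$. Let $k\le n-2$ be odd. If
$p_{k+2}>h$, then $\tau_k<g(1-h)=1-H\le q_i$ for all $i\le k$, so
$K^\star\ne k$. If $p_{k+2}<\frac12$, then the definition of $\tau_k$ gives
$\tau_k>q_{k+1}\ge q_i$ for all $i\le k$, so $K^\star\ne k+2$. Writing $Z(t)$ for
the number of competences above $t$, we conclude that
\begin{equation}\label{eq:count}
Z(h)-1\le K^\star\le Z(\tfrac12)+1.
\end{equation}
Each $Z(t)$ is binomial with mean $(1-F(t))n$. Apply Hoeffding's inequality to
the lower tail of $Z(h)$ and the upper tail of $Z(\frac12)$.
\end{proof}

Theorem~2 of \citet{revel} assumes in addition that the support is $[L,H]$ with
$0<L<\frac12$, and that $F^{-1}$ is $M$-Lipschitz. It states that
$c_Hn-O(1)\le K^\star\le c_Ln+O(1)$ with probability at least
$1-4e^{-2n\eps^2}$, where
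\[
c_H=1-F(h+M\eps),\qquad c_L=1-F(\lambda-M\eps),\qquad
\lambda=\frac{1}{1+\sqrt{(1-L)/L}}<\frac12 .
\]
By the Lipschitz condition, moving a point of the support by $M\eps$ changes $F$
by at least $\eps$, unless $F$ reaches $0$ or $1$. Therefore
\[
c_H\le\max\{0,\,1-F(h)-\eps\},\qquad
c_L\ge1-F(\tfrac12-M\eps)\ge\min\{1,\,1-F(\tfrac12)+\eps\}.
\]
Since $1\le K^\star\le n$, their statement follows from
Theorem~\ref{thm:general}.\footnote{The support may also be a subinterval of
$[L,H]$. If it misses $h$, then $c_H=0$ or $Z(h)=n$. If it misses $\frac12$, then
$c_L=1$ or $Z(\frac12)=0$. In each case the corresponding bound holds almost
surely by \eqref{eq:count}.}

For example, take $\mathcal U(0.1,0.9)$, so that $h=\frac34$. With high
probability, $K^\star/n$ lies between $\frac3{16}-o(1)$ and $\frac12+o(1)$. The
upper bound given by \citet{revel} for this example is $0.813$.

\section{Discussion}

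The lemma explains why the optimum is linear. With evenly spaced competences, the
congress of size $xn$ has pivotal members who err with probability of order $x$
on average. Two newcomers who agree err with probability of order $x^2$. Growth
therefore pays until $x$ is a constant, however accurate the very best voters are.

Our estimates use only the number of pivotal members, and nothing about which
members are likely to be pivotal. This accounts for the gap in
Theorem~\ref{thm:uniform}. \citet{revel} conjecture from simulations that the
optimum is near $n/4$, and we do not settle that question. Nor do we revisit
their comparison of small congresses with direct democracy.

\end{document}
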